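# Identifiable Foreground Signature Extraction Without Patches in an Intimate Mixing Scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider foreground signature extraction under intimate mixing when the background may change at every pixel. Existing guarantees need patches of pixels that share one background. We show that the distribution of single pixels determines the signature exactly as well as an ideal patch does, provided that the foreground coverage is independent of the background. The background distribution is unknown, may have arbitrary dependence across bands, and need only satisfy a moment condition and a generic condition. Five bands suffice, even for any number of stacked foregrounds. The mechanism is a complex reweighting of the pixels that synthesizes a rank-two patch. It also gives an estimator of the cross-ratios of the signature that converges at the parametric rate.

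## I. Introduction

A thin deposit on a surface changes the measured spectrum multiplicatively. In the intimate mixing model studied by Hollis, Raich, Kim, Fishbain and Kendler [1], a pixel with $M$ bands is

$$y=K\,v\odot w_f(A),\qquad w_f(t):=(1-t)\mathbf 1+tf. \tag{1}$$

Here $f>0$ is the foreground signature, $v>0$ is the background-illumination spectrum, $K>0$ is a scale, and $A\in[0,1]$ is the covered fraction of the pixel. The task is to find $f$ when everything else is unknown.

The theory in [1] rests on *patches*, which are known groups of pixels with the same $v$. As noted there, a rank-one patch fits every signature, so isolated pixels are discarded. On a textured surface, however, no two pixels need share a background. We therefore ask whether patches are needed at all. We replace them by the assumption that $A$ is statistically independent of $v$. After taking logarithms, this is a blind deconvolution problem in which one factor lies on a curve.

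**Patch-based extraction.** Patches determine $f$ up to an elementwise Möbius map [1, Property 1]. The minimum-volume and endpoint fit criteria then select the ratio of the two extreme coverage spectra, up to scaling and inversion [1, Theorems 1 and 2]. We reach the same conclusions with no patches. Neither set of hypotheses contains the other.

**Deconvolution with unknown noise.** The closest general result we know is due to Gassiat, Le Corff and Lehéricy [2]. They identify a light-tailed signal with suitably dependent components from one sample, provided that the noise splits into two *independent* blocks of coordinates. Capitao-Miniconi, Gassiat and Lehéricy [3] estimate low-dimensional supports under the same hypothesis, at logarithmic rates. The role of the noise is played here by the background, whose bands are strongly dependent in practice. We remove the independence of blocks and obtain a parametric rate. In exchange, we use the particular curve in (1) and recover the signature rather than the whole signal distribution.

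**Zero sets of transforms.** Separating convolution factors by the sheets of a complex zero set is an idea of Lane and Bates [4]. It relies on each factor having a single sheet. We construct a distinguished sheet for every factor of the form (1) and show that it determines the signature. We also borrow three other ideas: using derivatives of a transform away from the origin [5], using triangles in the support to prevent factorization [6], and recovering a curve by intersecting a hypersurface with its translates, as in Weil's proof of Torelli's theorem [7].

We make four contributions.

1. We show that a complex reweighting of single pixels produces a *virtual patch*. As a result, every background admits at most countably many Möbius classes of solutions.
2. For *clean* backgrounds, which we show to be generic, we find the exact solution set for any number of stacked foregrounds. It is the solution set of their ideal two-pixel patches.
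3. When bare and fully covered pixels both have positive probability, we prove that the transform of the foreground is irreducible. A spurious solution of this kind must then divide the transform of the background.
4. We estimate the cross-ratios of $f$ from $N$ pixels at the rate $N^{-1/2}$, with no tuning parameter.

Section II sets up the model and Section III states the identifiability results. Section IV gives the estimator, Section V contains two examples, and Section VI concludes. The longer proofs are in the appendix.

## II. Problem Setup and Challenges

### A. Notations

The symbols $\odot$ and $\oslash$ denote elementwise product and division, and logarithms of vectors are elementwise. We write $e_1,\dots,e_M$ for the standard basis, $Z(\Phi)$ for the zero set of a function, and

$$\mathcal H_c=\{s\in\mathbb C^M:\ \textstyle\sum_i s_i=c\},\qquad y^s=\exp(s^T\log y).$$

The *transform* of a positive random vector $y$ is $\Phi_y(s)=\mathbb E[y^s]$ for $s\in\mathcal H_0$. It depends only on the direction of $y$. If it is finite for all real $s\in\mathcal H_0$, then it is entire.

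### B. Patch-Free Model

**Definition 1 (Layer).** A *layer* is a pair $(g,B)$ in which $g\in\mathbb R^M_{++}$ has at least five distinct entries and $B\in[0,1]$ is a random variable whose support has at least three points. Its transform is $\Phi_{g,B}(s)=\mathbb E[w_g(B)^s]$. If $t_-$ and $t_+$ are the extreme points of the support, its *ideal patch* and *extreme ratio* are

$$\begin{bmatrix}w_g(t_-)&w_g(t_+)\end{bmatrix}\qquad\text{and}\qquad g_0=w_g(t_+)\oslash w_g(t_-).$$

We allow an unknown number $R\ge1$ of stacked layers $(f_r,A_r)$:

$$y=K\,v\odot w_{f_1}(A_1)\odot\cdots\odot w_{f_R}(A_R). \tag{2}$$

The variables $v,A_1,\dots,A_R$ are independent, while $K>0$ may depend on all of them. We assume throughout that $\Phi_v$ is finite at real points. This holds, for example, when the band ratios of $v$ are bounded or log-normal. Independent multiplicative noise with the same property may be included in $v$. We write $P_r$ for the ideal patch of the $r$th layer and $f_{r,0}$ for its extreme ratio.

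### C. Problem Formulation

Given the distribution of $y$, we seek the signatures $f_r$. The distributions of $v$, $K$ and the $A_r$ are nuisance parameters. By independence,

$$\Phi_y=\Phi_v\prod_{r=1}^R\Phi_{f_r,A_r}. \tag{3}$$

**A key challenge: the background may imitate a layer.** If $v$ is itself the product of another background and a layer, no method can tell that layer from a foreground. Some condition on $v$ is therefore unavoidable. Moreover, a competing explanation may use any background at all, so the condition can be imposed only on the true one.

## III. Theory

We first define solutions and construct virtual patches. We then bound the ambiguity for arbitrary backgrounds and determine it exactly for clean ones.

### A. Solution to the Patch-Free Model

**Definition 2 (Solution).** A layer $(g,B)$ is a *solution* if there is a positive random vector $\tilde v$, independent of $B$, such that the directions of $\tilde v\odot w_g(B)$ and $y$ have the same distribution. We then call $g$ a *solution signature*. The solution is an *endpoint fit* if $0$ and $1$ belong to the support of $B$.

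For a solution, $\Phi_y=\Phi_{\tilde v}\Phi_{g,B}$ at real points. Hence $\Phi_{\tilde v}$ is entire and the identity holds everywhere. Every true layer is a solution, since the other layers can be absorbed into $\tilde v$.

We say that $g$ *solves a patch* $P$ if $P=\operatorname{diag}(h)[\,g\ \ \mathbf 1\,]C$ for some $h>0$ and $C\ge0$. This is the notion of solution in [1].

### B. Virtual Patches

For $s\in\mathcal H_{-1}$, define the observable quantities

$$m(s)=\mathbb E[y^s\,y],\qquad J_{ij}(s)=\mathbb E\big[y^s\,y_i\log(y_j/y_M)\big],\quad j<M.$$

Thus $m_i(s)=\Phi_y(s+e_i)$, and $J$ is the Jacobian of $m$ along the directions $e_j-e_M$. For a layer $(g,B)$, put

$$\alpha(s)=\mathbb E[B\,w_g(B)^s],\qquad \beta(s)=\mathbb E[(1-B)\,w_g(B)^s],$$

so that $\Phi_{g,B}(s+e_i)=\alpha(s)g_i+\beta(s)$. A *regular exponent* of the layer is a common zero of $\alpha$ and $\beta$ at which $d\alpha$ and $d\beta$ are linearly independent.

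**Proposition 1 (Virtual patch).** *Every layer has a regular exponent. If $(g,B)$ is a solution and $s$ is one of its regular exponents, then*

$$m(s)=0,\qquad J(s)=\operatorname{diag}(u(s))\begin{bmatrix}g&\mathbf 1\end{bmatrix}C, \tag{4}$$

*where $u(s)=\mathbb E[\tilde v^s\tilde v]$ and $C\in\mathbb C^{2\times(M-1)}$ has rank two.*

*Proof.* Existence is Lemma 3(b) in Appendix A. By independence,

$$m=u\odot(\alpha g+\beta\mathbf 1). \tag{5}$$

Differentiate (5) at a common zero of $\alpha$ and $\beta$. This gives (4), where the rows of $C$ are $d\alpha$ and $d\beta$. ∎

Equation (4) is the patch model of [1] with complex entries. The entire background distribution has collapsed into the single vector $u(s)$.

### C. Solution Ambiguity

Two signatures are in the same *Möbius class* if $g'=(ag+b\mathbf 1)\oslash(cg+d\mathbf 1)$ for real numbers with $ad\ne bc$.

**Theorem 1.** *For every background, the solution signatures lie in at most countably many Möbius classes.*

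Appendix B contains the proof.

### D. Complete Solutions with Identifiability Conditions

The following condition says that no single sheet of the background transform behaves like a layer.

**Definition 3 (Clean background).** The background is *clean* if there is no $s\in\mathcal H_{-1}$ such that $s+e_1,\dots,s+e_M$ all lie on one irreducible component of $Z(\Phi_v)$.

It suffices that the vector $\mathbb E[v^sv]$ never vanishes. Its vanishing amounts to $M$ equations in $M-1$ unknowns, so cleanness should be typical. Part (c) below makes this precise.

**Proposition 2.**

(a) *Log-normal backgrounds with any covariance are clean, and so are backgrounds with independent bands.*

(b) *An elementwise product of independent clean backgrounds is clean.*

(c) *Let $Q_0$ be any background distribution and $\nu$ any log-normal vector, possibly constant. Let $Q_l$ be the distribution of $b_l\odot\nu$. For almost all spectra $b_1,\dots,b_{3M}\in\mathbb R^M_{++}$ and weights $\theta\in\mathbb R^{3M}_{++}$, the mixture proportional to $Q_0+\sum_l\theta_lQ_l$ is clean.*

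The weights in (c) may be arbitrarily small. Appendix E contains the proof. We can now state the main result.

**Theorem 2.** *Suppose that the background in (2) is clean.*

1. *Every solution $(g,B)$ satisfies $g_0=c\,f_{r,0}$ or $g_0=c\,\mathbf 1\oslash f_{r,0}$ for some $r$ and some $c>0$.*
2. *A vector $g>0$ is a solution signature if and only if it solves one of the ideal patches $P_1,\dots,P_R$.*
3. *The endpoint fit signatures are exactly the vectors $c\,f_{r,0}$ and $c\,\mathbf 1\oslash f_{r,0}$ with $c>0$ and $1\le r\le R$.*

The proof is in Appendix C. The theorem needs no pure pixels and places no bound on $R$. For $R=1$, part 2 also lets us apply [1, Theorem 1] to $P_1$, so the minimum-volume criterion selects the same signatures as part 3.

If $0$ and $1$ lie in the support of $A_r$, then $f_{r,0}=f_r$. This gives the analogue of the full-tightness theorem of [1].

**Corollary 1.** *Suppose that the background is clean and that the support of every $A_r$ contains $0$ and $1$. Then the distribution of single pixels determines the set $\{f_1,\dots,f_R\}$, up to scaling and elementwise inversion of each signature.*

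The next theorem describes what can go wrong when the background is not clean.

**Theorem 3.** *Let $(g,B)$ be a layer with $\Pr(B=0)>0$ and $\Pr(B=1)>0$. Then $Z(\Phi_{g,B})$ is irreducible, and $\Phi_{g,B}$ vanishes on it to first order. If this layer is a solution, for any background, then at least one of the following holds:*

1. *$g=c\,f_{r,0}$ or $g=c\,\mathbf 1\oslash f_{r,0}$ for some $r$ and some $c>0$;*
2. *$\Phi_v/\Phi_{g,B}$ is entire.*

The proof is in Appendix D. In the second case, the background already carries the spurious layer as a formal convolution factor.

## IV. Algorithms

Let $R=1$, write $(f,A)$ for the true layer, and suppose that the entries of $f$ are distinct. The Möbius class of $f$ is described by the $M-3$ cross-ratios

$$\chi_i=\frac{(f_i-f_1)(f_2-f_3)}{(f_i-f_3)(f_2-f_1)},\qquad i=4,\dots,M.$$

We estimate them by searching for a virtual patch. For a matrix $J$, let $D^{jk}_{ii'}$ be its minor on rows $i,i'$ and columns $j,k$, and put

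$$\Delta(J)=\max_{j<k}\ \min_{i<i'}|D^{jk}_{ii'}|.$$

**Algorithm 1** (`VirtualPatchFit`). *Input:* $N$ independent pixels.

1. Form the sample averages $\hat m(s)$ and $\hat J(s)$.
2. Choose $\hat s\in\mathcal H_{-1}$ that attains, to within $1$, the infimum of
$$\sqrt N\,\|\hat m(s)\|+\|s\|+1/\Delta(\hat J(s)).$$
3. Take the minors $D_{ii'}$ of $\hat J(\hat s)$ on a pair of columns that attains $\Delta$.
4. Return $\hat\chi_i=D_{i1}D_{23}/(D_{i3}D_{21})$.

In the next theorem, $\alpha$, $\beta$ and $u$ refer to the true layer and background.

**Theorem 4.** *Suppose that*

**(T4:1)** *every zero of $m$ is a common zero of $\alpha$ and $\beta$, and*

**(T4:2)** *at some regular exponent, no entry of $u$ vanishes.*

*Then $\hat\chi_i-\chi_i=O_P(N^{-1/2})$ for every $i$. For each fixed layer, both conditions hold for all log-normal backgrounds and for almost all of the mixtures in Proposition 2(c).*

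Appendix F contains the proof.

The rate cannot be improved in the local minimax sense. Let $K=1$, let $\log v$ be standard normal, and let the distribution of $A$ be known. By convexity, the Kullback–Leibler divergence between the pixel distributions for nearby $f$ and $f'$ is $O(\|f-f'\|^2)$. Le Cam's two-point bound then gives a lower bound of order $N^{-1/2}$.

## V. Examples

**An explicit virtual patch.** Let $A$ be uniform on $\{0,\tfrac12,1\}$. Choose $s\in\mathcal H_{-1}$ with

$$f^s=1,\qquad w_f(\tfrac12)^s=-2,$$

which requires solving two linear equations. The three coverage levels then receive the weights $1,-2,1$. Since $w_f(0)-2w_f(\tfrac12)+w_f(1)=0$, the weighted mean pixel is zero for every background. The exponent is regular, and $J(s)$ is a virtual patch.

**Three coverage values are necessary.** Let $A$ be uniform on $\{0,1\}$, so that every pixel is pure. Let $\log v$ have the standard normal density $\phi$, which gives a clean background. Put $d=\frac13\log f$ and suppose that $\|d\|^2\le2\log2$. Then

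$$\phi(z)-\phi(z-d)+\phi(z-2d)=\phi(z-d)\Big(2e^{-\|d\|^2/2}\cosh\big(d^T(z-d)\big)-1\Big)$$

is a probability density. Its convolution with $\frac12(\delta_0+\delta_d)$ is $\frac12(\phi(z)+\phi(z-3d))$. Hence the elementwise cube root of $f$ explains the data as well as $f$ does.

The cube root lies in a different Möbius class, because $x^3$ agrees with a Möbius map at no more than four points. Pure pixels are the most favorable case for patches, but without patches some mixed pixels are indispensable.

## VI. Conclusion

Independence between coverage and background can replace the patch assumption. Over a generic unknown background, the distribution of single pixels yields the same solution set as an ideal patch, and five bands separate any number of layers.

Several questions remain open. We do not know whether four distinct entries suffice, or whether the irreducibility in Theorem 3 holds without atoms. Algorithm 1 involves a nonconvex search and estimates only the Möbius class. We have not bounded its constants or tested it numerically. Additive sensor noise is not covered.

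## Appendix

We use the following standard facts [8], [9]. An analytic hypersurface has countably many irreducible components, namely the closures of the connected components of its smooth part. An irreducible hypersurface contained in a finite union of hypersurfaces is a component of one of them. Every hypersurface of $\mathbb C^d$ is the zero set of an entire function. *Bochner's tube theorem* states that a holomorphic function on $\{\operatorname{Re}s\in\Omega\}$, with $\Omega\subset\mathbb R^d$ open and connected, extends to $\{\operatorname{Re}s\in\operatorname{conv}\Omega\}$.

### A. Supporting Lemmas

Fix a layer $(g,B)$. Let $I\supset[0,1]$ be the open interval on which $w_g(t)>0$. For real $\xi\in\mathcal H_0$, put $p_\xi(t)=\xi^T\log w_g(t)$. Choose $t_0<t_1<t_2$ in the support of $B$, with $t_0$ and $t_2$ its extreme points. Write

$$d_j=\log w_g(t_j)-\log w_g(t_0),\qquad x_j=s^Td_j\qquad(j=1,2).$$

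**Lemma 1.**

(a) *For any four distinct points of $I$, the vectors $\log w_g(t)$ are affinely independent modulo $\mathbf 1$.*

(b) *There is a real $\omega\in\mathcal H_0$ such that $\psi=p_\omega-p_\omega(t_0)$ has simple zeros at $t_0,t_2$ and a double zero at $t_1$, is negative elsewhere in $[t_0,t_2]$, and is positive on $I\setminus[t_0,t_2]$.*

(c) *There is a real $\eta\in\mathcal H_0$ such that $p_\eta$ increases strictly on $[0,1]$ from $0$ to $1$.*

*Proof.* Let $\xi\ne0$ be supported on $k$ bands where $g$ takes distinct values. Write $w_i$ for the corresponding entries of $w_g$. Since $\sum\xi_i=0$,

$$p_\xi'(t)=-\frac1t\sum_i\frac{\xi_i}{w_i(t)}=\frac{q(t)}{\prod_iw_i(t)},\qquad \deg q\le k-2.$$

The functions $1/w_i$ are linearly independent, so $q\neq0$. By Rolle's theorem, each nonzero member of the $k$-dimensional space $\{p_\xi+c\}$ has at most $k-1$ zeros in $I$, counted with multiplicity.

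For $k=4$, evaluation at four points is therefore bijective, which gives (a). For $k=5$, impose the four zeros in (b). There can be no others, and we choose the sign. For $k=2$, the polynomial $q$ is constant, which gives (c). ∎

By (a), there are real $\eta_1,\eta_2\in\mathcal H_0$ with $\eta_k^Td_j=\delta_{jk}$. The *$\xi$-tilt* of $B$ is the probability measure proportional to $w_g(t)^\xi\Pr(B\in dt)$.

**Lemma 2.** *There are real $\xi_n=n\omega+o(n)$ in $\mathcal H_0$ whose tilts converge weakly to the uniform distribution on $\{t_0,t_1,t_2\}$.*

*Proof.* Define $z(t)\in\mathbb R^2$ by $z_k(t)=p_{\eta_k}(t)-p_{\eta_k}(t_0)-\frac13$, and put

$$L_n(\lambda)=\mathbb E\exp\big(n\psi(B)+\lambda^Tz(B)\big).$$

The points $z(t_j)$ form a triangle with centroid $0$. Hence there is $\kappa>0$ with $\max_j\lambda^Tz(t_j)\ge2\kappa\|\lambda\|$ for all $\lambda$. Integrating over small neighborhoods of the $t_j$ gives, for every $\epsilon>0$,

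$$L_n(\lambda)\ge c_\epsilon\,e^{\kappa\|\lambda\|-n\epsilon}\qquad\text{with }c_\epsilon>0.$$

Since $L_n(0)\le1$, the function $L_n$ has a minimizer $\lambda_n$, and $\lambda_n=o(n)$.

Set $\xi_n=n\omega+\lambda_{n1}\eta_1+\lambda_{n2}\eta_2$. The tilting weight is proportional to $\exp(n\psi+o(n))$, uniformly on $[0,1]$. Every weak limit is therefore carried by $\{t_0,t_1,t_2\}$. Stationarity of $\lambda_n$ says that $z$ has mean zero under each tilt, which forces equal masses in the limit. ∎

It follows that, locally uniformly on $\mathcal H_0$,

$$G_n(s):=\frac{\Phi_{g,B}(\xi_n+s)}{\Phi_{g,B}(\xi_n)}\ \longrightarrow\ T(s):=\tfrac13\,w_g(t_0)^s\,(1+e^{x_1}+e^{x_2}).$$

**Lemma 3.** *There are irreducible components $W_n$ of $Z(\Phi_{g,B})$ with the following properties.*

(a) *Every zero of $T$ is a limit of points of $W_n-\xi_n$. For each compact set, all zeros of $G_n$ in that set lie on $W_n-\xi_n$ once $n$ is large.*

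(b) *For large $n$, there is a regular exponent $s_n$ with $s_n+e_i\in W_n$ for all $i$.*

*Proof.* (a) The set $Z(T)$ is the product of a linear space and the smooth curve $1+e^{x_1}+e^{x_2}=0$. This curve covers $\mathbb C\setminus\{0,-1\}$ through $X=e^{x_1}$. Loops around $0$ and $-1$ add $2\pi i$ to $x_1$ and $x_2$, respectively. Hence $Z(T)$ is a connected manifold.

For $z\in Z(T)$, the function $\tau\mapsto T(z+\tau\eta_1)$ equals $e^\tau-1$ times a nonvanishing factor. Let $z$ range over a compact connected subset of $Z(T)$. By Rouché's theorem, for large $n$ the function $G_n(z+\tau\eta_1)$ has exactly one zero $\tau_n(z)$ in $|\tau|<1$. This zero is simple, depends continuously on $z$, and tends to $0$. The points $z+\tau_n(z)\eta_1$ thus form a connected set of smooth points of $Z(G_n)$, and so lie on one component.

Fix a base point of $Z(T)$ and let $W_n-\xi_n$ be the component obtained from it. For large $n$, the zeros of $G_n$ in a given compact set are close to $Z(T)$. They therefore have the form $z+\tau\eta_1$ with $|\tau|<1$ and $z$ in a fixed compact subset of $Z(T)$. Enlarging that subset to a compact connected one containing the base point proves (a).

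(b) Translate $\alpha+\beta$ and $\alpha$ by $\xi_n$ and divide by $\Phi_{g,B}(\xi_n)$. On $\mathcal H_{-1}$, the results converge locally uniformly to $\frac13w_g(t_0)^s$ times

$$1+e^{x_1}+e^{x_2}\qquad\text{and}\qquad t_0+t_1e^{x_1}+t_2e^{x_2}.$$

Both vanish when

$$e^{x_1}=\frac{t_0-t_2}{t_2-t_1},\qquad e^{x_2}=\frac{t_1-t_0}{t_2-t_1}.$$

Their Jacobian in $(x_1,x_2)$ is $(t_2-t_1)e^{x_1+x_2}\ne0$. A nondegenerate zero persists under locally uniform convergence, so there are regular exponents $s_n$ for which $s_n-\xi_n$ converges. The points $s_n-\xi_n+e_i$ are bounded zeros of $G_n$, and (a) applies. ∎

**Lemma 4.** *Let $f>0$ have at least five distinct entries. Let $\rho$ be a probability measure on $[0,1]$ with $\int w_f(a)^z\,d\rho(a)=0$ for all $z\in Z(T)$. Then there are points $a_0,a_1,a_2$ in the support of $\rho$ and a vector $h>0$ such that $w_f(a_j)$ is proportional to $h\odot w_g(t_j)$ for each $j$.*

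*Proof.* Let $\Pi(a)$ be the class of $\log w_f(a)$ modulo the span of $\mathbf 1,d_1,d_2$. By Lemma 1(a) applied to $f$, each fiber of $\Pi$ has at most three points.

If $z\in Z(T)$ and a real $\zeta$ is orthogonal to that span, then $z+i\zeta\in Z(T)$. By Fourier uniqueness, the image under $\Pi$ of the complex measure $w_f^z\,d\rho$ is zero. Disintegrate $\rho$ along $\Pi$ and let $z$ run through a countable dense subset of $Z(T)$. We obtain a conditional measure that also satisfies the hypothesis and has at most three atoms $a_j$, all in one fiber and in the support of $\rho$. Call its masses $\rho_j>0$.

Modulo $\mathbf 1$, write $\log w_f(a_j)-\log w_f(a_0)=k_jd_1+l_jd_2$. The pairs $(k_j,l_j)$ are distinct. The functions $U_j=\rho_je^{k_jx_1+l_jx_2}$ sum to zero on the curve $1+e^{x_1}+e^{x_2}=0$. In the local coordinate $X=e^{x_1}$,

$$X(1+X)\,U_j'=\ell_jU_j,\qquad \ell_j=k_j(1+X)+l_jX.$$

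Hence $\sum U_j=\sum\ell_jU_j=0$. The polynomials $\ell_j$ are distinct, so one or two terms are impossible. With three terms,

$$(U_0:U_1:U_2)=(\ell_2-\ell_1:\ \ell_0-\ell_2:\ \ell_1-\ell_0).$$

Each ratio of two $U_j$ is therefore a rational function of degree at most one. It is also a constant times $X^k(1+X)^l$, where $(k,l)\neq(0,0)$ is the difference of the exponents. This forces

$$(k,l)\in\{\pm(1,0),\ \pm(0,1),\ \pm(1,-1)\}.$$

The three exponents thus form a translate of $S=\{(0,0),(1,0),(0,1)\}$ or of $-S$. The second case is impossible, because $1$, $1/X$ and $1/(1+X)$ are linearly independent. After relabeling, take $h=w_f(a_0)\oslash w_g(t_0)$. ∎

### B. Proof of Theorem 1

Let $(g,B)$ be a solution and $s$ a regular exponent. In fixed coordinates on $\mathcal H_{-1}$, choose a ball $U\ni s$ with rational center and radius on which $d\alpha$ and $d\beta$ are independent.

For each $i$, the hypersurface $\{\alpha g_i+\beta=0\}\cap U$ is smooth. By (5), its connected component $V_i$ through $s$ is an irreducible component of $Z(m_i)\cap U$. Since $m$ is determined by the data, only countably many tuples $(U,V_1,\dots,V_M)$ can occur.

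Suppose that a second solution $(g',B')$ gives the same tuple. Comparing tangent hyperplanes of $V_i$ at $s$ shows that $g_i\,d\alpha+d\beta$ is proportional to $g_i'\,d\alpha'+d\beta'$ for every $i$. Both pairs of differentials are therefore bases of the same plane. The change of basis is a Möbius map sending each $g_i$ to $g_i'$. It takes three distinct real points to real points, so it is real. ∎

### C. Proof of Theorem 2

**Forward direction.** Let $(g,B)$ be a solution. Scaling $g$ only reparametrizes the coverage by a homeomorphism of $[0,1]$ that fixes the endpoints. We may therefore assume that $\min_ig_i<1<\max_ig_i$.

Take $\xi_n$ and $W_n$ from Lemmas 2 and 3. Since $W_n\subset Z(\Phi_y)$, equation (3) shows that $W_n$ is a component of $Z(\Phi_v)$ or of some $Z(\Phi_{f_r,A_r})$. For large $n$, Lemma 3(b) and cleanness exclude the first case. This is the only use of cleanness.

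Pass to a subsequence along which $r$ is fixed, and write $(f,A)=(f_r,A_r)$. Pass to a further subsequence along which the $\xi_n$-tilts of $A$, formed with $w_f$, converge weakly to a measure $\rho$. Then

$$\frac{\Phi_{f,A}(\xi_n+z)}{\Phi_{f,A}(\xi_n)}\ \longrightarrow\ \int w_f(a)^z\,d\rho(a)$$

locally uniformly. By Lemma 3(a), the limit vanishes on $Z(T)$. Lemma 4 provides $h$ and $a_0,a_1,a_2$. In particular,

$$\operatorname{span}(\mathbf 1,f)=h\odot\operatorname{span}(\mathbf 1,g).$$

For $a\in[0,1]$, write the positive vector $w_f(a)\oslash h$ as $c_1g+c_2\mathbf 1$. The normalization of $g$ gives $c_1+c_2>0$. Hence

$$w_f(a)\propto h\odot w_g(\varphi(a))$$

for a continuous injective map $\varphi:[0,1]\to I$, and $\varphi(a_j)=t_j$.

It remains to match the endpoints. The tilting weight of $A$ is proportional to $\exp(n\psi(\varphi(a))+o(n))$, uniformly in $a$. Every point in the support of $\rho$ therefore maximizes $\psi\circ\varphi$ over the support of $A$. Since $\psi(\varphi(a_0))=0$, this maximum is $0$. By Lemma 1(b), $\varphi$ maps the support of $A$ into $[t_0,t_2]$.

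The map $\varphi$ is monotone, so $a_0$ and $a_2$ are the extreme points of the support of $A$. Up to their order and positive scaling, the columns of $P_r$ are thus $h\odot w_g(t_0)$ and $h\odot w_g(t_2)$. This proves part 1 and shows that $g$ solves $P_r$. For an endpoint fit we have $g_0=g$, so $g$ has the form stated in part 3.

**Backward direction.** Suppose that $P_r=\operatorname{diag}(h)[\,g\ \ \mathbf 1\,]C$ with $h>0$ and $C\ge0$. If $g_i=g_j$, then rows $i$ and $j$ of $P_r$ are proportional, so the corresponding entries of $f_r$ agree. Hence $g$ has at least five distinct entries.

For $a$ between the extreme values of $A_r$, the vector $w_{f_r}(a)$ is a convex combination of the columns of $P_r$. It is therefore proportional to $h\odot w_g(\varphi(a))$ with $\varphi(a)\in[0,1]$. The map $\varphi$ is continuous, and it is injective because $P_r$ has rank two. Take $B=\varphi(A_r)$, and let $\tilde v$ be the product of $h$, $v$ and the other layers. Then $(g,B)$ is a solution.

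If $g=c\,f_{r,0}$ or $g=c\,\mathbf 1\oslash f_{r,0}$, we may take $C$ to be antidiagonal or diagonal, respectively. The support of $B$ then contains $0$ and $1$. ∎

### D. Proof of Theorem 3

Let $\mu_0=\Pr(B=0)$ and $\mu_1=\Pr(B=1)$. Here $t_0=0$, $t_2=1$ and $x_2=s^T\log g$. With $\eta$ from Lemma 1(c), write $s=x_2\eta+\zeta$, where $\zeta^T\log g=0$. Then

$$\Phi_{g,B}(s)=\mu_0+\mu_1e^{x_2}+\Psi(s),\qquad \Psi(s)=\mathbb E[w_g(B)^s;\ 0<B<1],$$

and $|\Psi(s)|\le\max(1,|e^{x_2}|)\,\Psi(\operatorname{Re}\zeta)$.

**Sheets over a tube.** Consider the open unit discs about the zeros of $\mu_0+\mu_1e^{x_2}$. There is $\epsilon>0$ such that, outside these discs,

$$|\mu_0+\mu_1e^{x_2}|\ge\epsilon\max(1,|e^{x_2}|).$$

Let $\Omega$ be the set of real $\zeta$ with $\Psi(\zeta)<\epsilon$. It is open and convex, and it contains all large multiples of $\omega$. By Rouché's theorem, for $\operatorname{Re}\zeta\in\Omega$ the function $\Phi_{g,B}$ has one simple zero $x_2$ in each disc and no others. Over this tube, the zero set therefore consists of connected smooth sheets, one for each disc.

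**All sheets lie on one component.** We have $\psi'(0)<0<\psi'(1)$. Hence, for some $c>0$ and all large $n$,

$$w_g(t)^{\xi_n}\le e^{-cnt}\ \text{ near }0,\qquad w_g(t)^{\xi_n}\le g^{\xi_n}e^{-cn(1-t)}\ \text{ near }1.$$

The atoms therefore dominate the tilted mass near each endpoint. Lemma 2 now gives $g^{\xi_n}\to\mu_0/\mu_1$. It also shows that the restriction of $w_g(t)^{\xi_n}\Pr(B\in dt)$ to $(0,1)$ converges weakly to $\mu_0\delta_{t_1}$.

Put $\zeta_n=\xi_n-(\xi_n^T\log g)\eta-L\eta_1$. Then

$$\Psi(\zeta_n)\to\mu_0(\mu_1/\mu_0)^{p_\eta(t_1)}e^{-L},$$

so $\zeta_n\in\Omega$ for a large fixed $L$ and all large $n$. The points of any two given sheets above $\zeta_n$ stay within bounded distance of $\xi_n$. By Lemma 3(a), they lie on the same component. All sheets thus lie on one component $W$.

**There is no other component.** For real $\xi\in\mathcal H_0$, define

$$\Omega_0=\{\xi:\ \mu_1g^\xi+\Psi(\xi)<\mu_0\},\qquad \Omega_1=\{\xi:\ g^{-\xi}(\mu_0+\Psi(\xi))<\mu_1\}.$$

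These sets are open and convex. The function $\Phi_{g,B}$ has no zeros in the tubes over them, because one term dominates the rest. By dominated convergence, every real line parallel to $\eta$ meets both sets. Hence

$$\Omega'=\Omega_0\cup(\Omega+\mathbb R\eta)\cup\Omega_1$$

is connected, and its convex hull is the whole real space.

Any component other than $W$ would be the zero set of an entire function $H$ with no zeros in the tube over $\Omega'$. By Bochner's theorem, $1/H$ would extend to an entire function, which is a contradiction. So $Z(\Phi_{g,B})=W$. The vanishing is of first order because the zeros on the sheets are simple.

Finally, suppose that $(g,B)$ is a solution. If $W\subset Z(\Phi_v)$, then $\Phi_v/\Phi_{g,B}$ is entire. Otherwise the forward direction of Appendix C applies with $W_n=W$ and gives the first alternative. ∎

### E. Proof of Proposition 2

(a) A log-normal transform has no zeros. For independent bands, each component of $Z(\Phi_v)$ is a hyperplane $\{s_j=c\}$. Such a hyperplane cannot contain both $s+e_j$ and $s+e_i$ for $i\ne j$.

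(b) A component of the zero set of a product is a component of the zero set of one factor.

(c) We first choose the spectra by a dimension count in the style of Sontag [10]. We claim that, for almost all $(b_1,\dots,b_{3M})$, the vectors $b_l^s\,b_l$ span $\mathbb C^M$ over $\mathbb R$ for every nonreal $s\in\mathcal H_{-1}$.

If the claim fails at $s$, put $\sigma=\operatorname{Im}s\ne0$. Then there is a nonzero $c\in\mathbb C^M$ such that

$$F_{\sigma,c}(b)=\operatorname{Re}\big(b^{i\sigma}c^Tb\big)$$

vanishes at every $b_l$. This function is real-analytic in $b$. It is not identically zero, because the exponents $e_j\pm i\sigma$ are distinct. At each of its zeros, some partial derivative in $b$, possibly of order zero, therefore vanishes and has nonzero gradient.

The bad tuples $(\sigma,c,b_1,\dots,b_{3M})$ are thus covered by countably many submanifolds of codimension $3M$. The pair $(\sigma,c)$ has only $3M-1$ real parameters, so the projection to the spectra has measure zero. This proves the claim.

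Fix spectra as in the claim. Up to a positive constant, the vector $\mathbb E[v^sv]$ for the mixture is

$$u_\theta(s)=u_0(s)+\operatorname{diag}\big(\Phi_\nu(s+e_i)\big)_i\ \sum_l\theta_l\,b_l^s\,b_l,$$

where $u_0$ comes from $Q_0$. For nonreal $s$, this is a real-affine surjection of $\theta\in\mathbb R^{3M}$ onto $\mathbb C^M$. For real $s$ and $\theta>0$, all its entries are positive. We deduce the following statement.

**(∗)** *Let $\mathcal N\subset\mathcal H_{-1}$ be a complex submanifold of dimension less than $k$. For almost all $\theta>0$, no $k$ entries of $u_\theta$ vanish together at a point of $\mathcal N$.*

Indeed, for a given set of $k$ entries, the offending pairs $(s,\theta)$ form a manifold of real dimension $2\dim\mathcal N+3M-2k<3M$. Its projection to $\theta$ has measure zero.

Taking $\mathcal N=\mathcal H_{-1}$ and $k=M$ shows that $u_\theta$ never vanishes. Hence the mixture is clean. ∎

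### F. Proof of Theorem 4

**The conditions.** For a log-normal background, no entry of $u$ ever vanishes, so both conditions follow from (5) and Proposition 1.

For the mixtures, (T4:2) follows from (∗) with $k=1$ and $\mathcal N$ a single regular exponent. To check (T4:1), suppose that $m(s)=0$ but $(\alpha(s),\beta(s))\ne(0,0)$. The entries of $f$ are distinct, so $\alpha f_i+\beta$ vanishes at $s$ for at most one $i$. Then either $u(s)=0$, or $s$ lies on $Z(\alpha f_i+\beta)$ and the other $M-1$ entries of $u$ vanish there. This hypersurface is a countable union of manifolds of dimension at most $M-2$. For almost all $\theta$, statement (∗) excludes both cases.

**The rate.** We have

$$\mathbb E|\hat m_i(s)-m_i(s)|^2\le\Phi_y(2\operatorname{Re}s+2e_i)/N,$$

and the numerator is locally bounded. Integrate over a ball and apply the Cauchy estimates. This shows that $\hat m-m$ and $\hat J-J$ are $O_P(N^{-1/2})$ uniformly on compact sets.

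For any matrix of the form $\operatorname{diag}(u)[\,f\ \ \mathbf 1\,]C$, the minors are

$$D^{jk}_{ii'}=u_iu_{i'}(f_i-f_{i'})\det C_{jk}, \tag{6}$$

where $C_{jk}$ consists of columns $j$ and $k$ of $C$. At the exponent in (T4:2), we thus have $m=0$ and $\Delta(J)>0$. The objective in Algorithm 1 is $O_P(1)$ there, and hence also at $\hat s$. Consequently $\|m(\hat s)\|=O_P(N^{-1/2})$. Moreover, with probability as close to one as desired, for a large fixed $L$ and all large $N$, the point $\hat s$ lies in the compact set

$$\mathcal K=\{s:\ \|s\|\le L,\ \Delta(J(s))\ge1/L\}.$$

At a zero of $m$ in $\mathcal K$, condition (T4:1) gives $\alpha=\beta=0$. Then (6) forces every $u_i$ to be nonzero. By (5), near such a zero,

$$|\alpha|+|\beta|\le\mathrm{const}\cdot\|m\|.$$

On the rest of $\mathcal K$, the norm $\|m\|$ is bounded below, so the inequality holds on all of $\mathcal K$. Differentiating (5) now gives

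$$\hat J(\hat s)=\operatorname{diag}(u(\hat s))\begin{bmatrix}f&\mathbf 1\end{bmatrix}C(\hat s)+O_P(N^{-1/2}),$$

where the rows of $C(\hat s)$ are $d\alpha$ and $d\beta$ at $\hat s$. The selected minors are bounded away from zero in probability. By (6), their ratio for the leading term is exactly $\chi_i$. Hence $\hat\chi_i-\chi_i=O_P(N^{-1/2})$. ∎
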